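# Globally Optimal Random Access for Elastic and Inelastic Traffic: A Sharp Capacity Threshold and Algorithms for Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study network utility maximization (NUM) in a slotted Aloha cell whose stations have concave or sigmoidal utilities and positive minimum rates. Cheung, Mohsenian-Rad, Wong, and Schober stated that the dual method is globally optimal when every link capacity exceeds a critical value. We show that this can fail with three stations, even if the critical values are multiplied by an arbitrary constant. For bounded utilities that are sigmoidal in the logarithm of the rate, we give a corrected threshold and prove that it is the smallest one depending on the same data. We then remove the capacity condition. Suppose the stations form a fixed number of classes, each with common rate bounds and a fixed smooth increasing utility that is semialgebraic or logarithmic. For arbitrary individual capacities, we compute a feasible allocation within $2^{-L}$ of the optimum in time polynomial in $L$ and the input length. Without classes, we prove that the problem is NP-hard, and we give a fully polynomial approximation scheme for nonnegative, non-decreasing utilities of bounded elasticity.

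**Index Terms**—Random access, network utility maximization, sigmoidal utility, duality, global optimization, computational complexity.

## I. INTRODUCTION

Stations in a contention-based wireless local area network (WLAN) share the channel by transmitting at random. Their transmission probabilities can be chosen by maximizing the aggregate utility. This is a convex problem when the utilities are concave in the logarithm of the rate [2]. Voice and video sources, however, are better described by *sigmoidal* utilities, which destroy convexity.

Cheung *et al.* [1] applied a dual subgradient method to this problem, using critical prices of the kind that arise in Internet rate control [3]. Their main result [1, Theorem 3] asserts global optimality when the capacities exceed a critical vector $\mathbf c^c$. For other capacities they give bounds on the optimal value. The same authors later solved a model with concave, step, and quasi-concave utilities by enumerating convex problems [4]. For smooth sigmoids, successive approximation reaches a Karush-Kuhn-Tucker point [5]. Branch and bound finds global optima of Aloha problems [6], but without a polynomial time bound. Sums of sigmoids under *linear* constraints are studied in [7], [8]. We know of no earlier polynomial-time guarantee for the problem of [1] at arbitrary capacities.

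In this paper, we first determine the capacity threshold of the dual method, under the sigmoidal condition of Section III. The threshold of [1] is not sufficient. Adding one explicit term makes it sufficient, and best possible among thresholds that use the same data (Theorem 1).

We then dispense with the threshold. For a fixed number of traffic classes with the utilities specified in Section IV, we compute the optimum to $L$ bits in polynomial time, even when all capacities differ (Theorem 2). For individual utilities of bounded elasticity and individual rate bounds, we reach a fraction $1-\epsilon$ of the optimum in time polynomial in the input length and $1/\epsilon$ (Theorem 3). In the latter setting, the guarantee of Theorem 2 is impossible unless P = NP (Theorem 4). Both algorithms satisfy all constraints exactly.

Section II gives the model. Section III treats the dual method, and Section IV treats arbitrary capacities. Section V proves hardness, and Section VI concludes.

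## II. SYSTEM MODEL

There are $N\ge2$ stations. Station $i$ has capacity $c_i>0$ and transmits in each slot with probability $p_i$. Its success probability is

$$y_i(\mathbf p)=p_i\prod_{j\ne i}(1-p_j).$$

Its rate $x_i$ must lie in $[\ell_i,u_i]$, where $\ell_i>0$. The NUM problem is

$$\max_{\mathbf x,\ \mathbf p\in[0,1]^N}\ \sum_iU_i(x_i)\quad\text{s.t.}\quad x_i\le c_iy_i(\mathbf p),\quad \ell_i\le x_i\le u_i,\quad\forall i. \tag{1}$$

We denote its value by OPT. Since all rates are positive, every feasible point has $0<p_i<1$ and $x_i<c_i$. Thus $u_i=c_i$ means that there is no upper bound.

The elastic and inelastic utilities of [1] are, respectively,

$$U(x)=\frac{(1+x)^{1-\alpha}-1}{1-\alpha},\quad\alpha>0, \tag{2}$$

read as $\ln(1+x)$ when $\alpha=1$, and

$$U(x)=\frac{x^a}{k+x^a},\quad a>1,\ k>0. \tag{3}$$

We will use the following form of the feasibility test of Xie, Walsh, and Weber [9]. Let

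$$\Phi(\pi,\mathbf x)=\pi\prod_i\Big(1+\frac{x_i}{\pi c_i}\Big),\qquad\pi>0.$$

**Lemma 1:** A positive vector $\mathbf x$ satisfies $x_i\le c_iy_i(\mathbf p)$ for some $\mathbf p$ and all $i$ if and only if $\Phi(\pi,\mathbf x)\le1$ for some $\pi>0$. In that case we may take

$$p_i=\frac{x_i}{x_i+\pi c_i}. \tag{4}$$

*Proof:* Given $\mathbf p$, let $\pi=\prod_j(1-p_j)$. Then $1+x_i/(\pi c_i)\le1/(1-p_i)$, so $\Phi\le1$. Conversely, (4) gives $c_iy_i(\mathbf p)=x_i/\Phi(\pi,\mathbf x)$. ∎

## III. CAPACITY THRESHOLD OF THE DUAL METHOD

### A. Dual Method

In this section we take $u_i=c_i$, as in [1, Section IV]. We write $\bar U_i(\xi)=U_i(e^\xi)$ and assume the following.

**(S)** Each $\bar U_i$ is bounded and continuously differentiable. Its derivative is positive, strictly increasing up to a point $\ln\theta_i>\ln\ell_i$, and strictly decreasing afterwards.

This covers (3), and (2) with $\alpha>1$, whenever $\ell_i<\theta_i$.

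There is a unique $v_i>\theta_i$ such that the tangent to $\bar U_i$ at $\ln v_i$ passes through $(\ln\ell_i,U_i(\ell_i))$. Its slope is the *critical price* $\lambda_i^c$ of [1]. The concave envelope $\hat U_i$ of $\bar U_i$ on $[\ln\ell_i,\infty)$ follows this tangent up to $\ln v_i$ and equals $\bar U_i$ afterwards.

The dual method minimizes, over $\boldsymbol\lambda\succeq\mathbf 0$, the function

$$g(\boldsymbol\lambda)=\sum_i\max_{\ln\ell_i\le\xi\le\ln c_i}\big(\bar U_i(\xi)-\lambda_i\xi\big)+\sup_{\mathbf p}\sum_i\lambda_i\ln\big(c_iy_i(\mathbf p)\big). \tag{5}$$

It returns the maximizers in (5) at a dual optimum. For $\boldsymbol\lambda\succ\mathbf 0$, the unique maximizing $\mathbf p$ is $p_i(\boldsymbol\lambda)=\lambda_i/\sum_j\lambda_j$ [2]. We use this formula for every nonzero $\boldsymbol\lambda\succeq\mathbf 0$, and abbreviate $y_i(\mathbf p(\boldsymbol\lambda))$ to $y_i(\boldsymbol\lambda)$.

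The critical capacities of [1] and our thresholds are

$$c_i^c=\frac{v_i}{y_i(\boldsymbol\lambda^c)},\qquad \hat c_i=\max\bigg\{c_i^c,\ v_i\Big(1+\frac{\max_{j\ne i}\lambda_j^c}{\lambda_i^c}\Big)^2\bigg\}. \tag{6}$$

Replacing each $\bar U_i$ by $\hat U_i$ gives a *relaxed problem*, which is convex in $(\ln\mathbf x,\mathbf p)$. If $\mathbf c\succeq\mathbf v$, its dual function is also $g$.

Suppose in addition that rates $\mathbf x\succ\boldsymbol\ell$ are achievable, so that Slater's condition holds. Then every relaxed optimum $(\mathbf x,\mathbf p)$ and every dual optimum $\boldsymbol\lambda$ form a saddle point. No $\lambda_i$ can vanish, since this would force $x_i=c_i$. Therefore

$$\boldsymbol\lambda\succ\mathbf 0,\quad \mathbf p=\mathbf p(\boldsymbol\lambda),\quad x_i=c_iy_i(\boldsymbol\lambda),\quad \ln x_i\ \text{maximizes}\ \hat U_i(\xi)-\lambda_i\xi. \tag{7}$$

Conversely, a feasible point and a price vector satisfying (7) are relaxed optimal and dual optimal, respectively.

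### B. Worst-Case Success Probability

A station can be hurt when the price of a competitor falls. The next lemma finds the worst case.

**Lemma 2:** The minimum of $y_i(\boldsymbol\lambda)$ over

$$\mathcal B_i=\{\boldsymbol\lambda:\ \mathbf 0\preceq\boldsymbol\lambda\preceq\boldsymbol\lambda^c,\ \lambda_i=\lambda_i^c\}$$

equals $v_i/\hat c_i$.

*Proof:* The first term of $\hat c_i$ corresponds to $\boldsymbol\lambda=\boldsymbol\lambda^c$. The second corresponds to keeping the largest competing price and setting the other competing prices to zero. It remains to prove the lower bound at a minimizer $\boldsymbol\lambda\ne\boldsymbol\lambda^c$.

Choose $k$ with $\lambda_k<\lambda_k^c$, and let $\mathbf p=\mathbf p(\boldsymbol\lambda)$. By minimality,

$$0\le\Big(\sum_j\lambda_j\Big)\frac{\partial\ln y_i}{\partial\lambda_k}=\sum_{j\ne i,k}\frac{p_j}{1-p_j}-2.$$

Hence $T=\sum_{j\ne i}p_j/(1-p_j)\ge2$.

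Put $s=p_i$, $m=\max_{j\ne i}p_j$, and $r=1-s-m$. From $T\le1/(1-m)$ we get $m\ge1/2$, so $r\le1/2$. Also,

$$2\le T\le\frac m{1-m}+\frac r{1-r}=\frac1{s+r}+\frac1{1-r}-2,$$

which gives $s\le(1-2r)^2/(3-4r)$. For $0\le r\le1/2$,

$$(1-r)^3(3-4r)-(1-2r)^2(3-3r+r^2)=r(2-4r+r^2)\ge0.$$

Thus $s(3-3r+r^2)\le(1-r)^3$. Multiplying by $r$ and rearranging gives $s\le(s+r)(1-r)^3$. Consequently,

$$y_i\ge s(1-m)(1-r)=s(s+r)(1-r)\ge\frac{s^2}{(s+m)^2}\ge\Big(\frac{\lambda_i^c}{\lambda_i^c+\max_{j\ne i}\lambda_j^c}\Big)^2. \qquad ∎$$

### C. Optimality Condition

We first describe instances on which the method fails.

**Lemma 3:** Fix $i$, and let $\lambda_i=\lambda_i^c$ and $x_i\in(\theta_i,v_i)$. For $j\ne i$, let $x_j>v_j$ and $\lambda_j=\bar U_j'(\ln x_j)$. Set $c_j=x_j/y_j(\boldsymbol\lambda)$ for all $j$, and suppose $c_i\ge v_i$. Then every dual optimum yields the probabilities $\mathbf p(\boldsymbol\lambda)$, and these are not locally optimal for (1).

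*Proof:* The triple $(\mathbf x,\mathbf p(\boldsymbol\lambda),\boldsymbol\lambda)$ satisfies (7), and $\mathbf x\succ\boldsymbol\ell$. It is therefore optimal for the relaxed problem and its dual. By (7), every dual optimum gives the same $\mathbf p$.

The rate bounds are inactive near this point. Put $\nu_j=\bar U_j'(\ln x_j)$. The derivative of $\sum_hU_h(c_hy_h(\mathbf p))$ with respect to $p_j$ is

$$\frac{\nu_j}{p_j}-\frac{\sum_{h\ne j}\nu_h}{1-p_j}.$$

These derivatives all vanish only if $\mathbf p$ is proportional to $\boldsymbol\nu$. But $\nu_j=\lambda_j$ for $j\ne i$, whereas $\nu_i>\lambda_i$. ∎

**Theorem 1:** Assume (S) and $u_i=c_i$ for all $i$.

1. If $\mathbf c\succ\hat{\mathbf c}$, the dual method returns a global optimum of (1) at every dual optimum.
2. Let $\mathbf d$ be any vector with $d_i<\hat c_i$ for some $i$. There are utilities satisfying (S), with the same $\boldsymbol\ell,\mathbf v,\boldsymbol\lambda^c$, and capacities $\mathbf c\succ\mathbf d$, for which the returned probabilities are not locally optimal.
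3. For every $\kappa\ge1$, there is a three-station network with the common utility $x^2/(1+x^2)$, individual minimum rates, and $\mathbf c\succ\kappa\mathbf c^c$, for which the returned probabilities are not locally optimal.

*Proof:* 1) The probabilities $\mathbf p(\boldsymbol\lambda^c)$ achieve rates above $\mathbf v$, so (7) applies. Let $\boldsymbol\lambda$ be dual optimal, and let $i$ attain $t=\max_j\lambda_j/\lambda_j^c$.

Suppose $t\ge1$. Then $\boldsymbol\lambda/t\in\mathcal B_i$, and Lemma 2 gives

$$x_i=c_iy_i(\boldsymbol\lambda/t)\ge c_iv_i/\hat c_i>v_i.$$

Since $x_i<c_i$, it follows that $\lambda_i=\hat U_i'(\ln x_i)<\lambda_i^c$. This contradicts $t\ge1$.

Hence $\boldsymbol\lambda\prec\boldsymbol\lambda^c$. Each function $\hat U_j(\xi)-\lambda_j\xi$ then has a unique maximizer. It lies above $\ln v_j$, where $\hat U_j=\bar U_j$, so it is also the unique maximizer in (5). The returned point is feasible and attains the relaxed value, which is at least OPT.

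2) By Lemma 2 and continuity, we can choose $\boldsymbol\lambda\in\mathcal B_i$ with $0<\lambda_j<\lambda_j^c$ for $j\ne i$ and $v_i/y_i(\boldsymbol\lambda)>d_i$. Take $x_i\in(\theta_i,v_i)$ so close to $v_i$ that $c_i=x_i/y_i(\boldsymbol\lambda)>\max\{d_i,v_i\}$.

For $j\ne i$, take $x_j>\max\{v_j,d_j\}$. Redefine $\bar U_j'$ on $[\ln v_j,\infty)$ as a positive, continuous, strictly decreasing, integrable function that equals $\lambda_j^c$ at $\ln v_j$ and $\lambda_j$ at $\ln x_j$. This preserves (S), $v_j$, and $\lambda_j^c$. Now apply Lemma 3.

3) Here $\theta_i=1$ and $\bar U'(\ln x)=\varphi(x)=2x^2/(1+x^2)^2$. For every $v>1$, the tangent at $\ln v$ lies above the graph at $0$ and is negative far to the left. It therefore meets the graph at some $\ln\ell<0$. Thus every number in $(0,1/2)$ is the critical price for some minimum rate.

For small $\delta>0$, choose the minimum rates so that

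$$\boldsymbol\lambda^c=(\varphi(2),\ \delta^2,\ \delta).$$

Then $v_1=2$, $v_2>v_3$, and $v_2\to\infty$ as $\delta\to0$. Apply Lemma 3 with $i=2$ and

$$\mathbf x=(3\kappa,\ v_2/2,\ v_2),\qquad\boldsymbol\lambda=(\varphi(3\kappa),\ \delta^2,\ \delta^2).$$

As $\delta\to0$, both $y_1(\boldsymbol\lambda)$ and $y_1(\boldsymbol\lambda^c)$ tend to $1$, while

$$y_2(\boldsymbol\lambda)=y_3(\boldsymbol\lambda)=\Theta(\delta^4),\qquad y_2(\boldsymbol\lambda^c)=\Theta(\delta^3),\qquad y_3(\boldsymbol\lambda^c)=\Theta(\delta^2).$$

Therefore $c_1/c_1^c\to3\kappa/2$, $c_2/c_2^c\to\infty$, and $c_3/c_3^c\to\infty$. For small $\delta$, the hypotheses of Lemma 3 hold and $\mathbf c\succ\kappa\mathbf c^c$. ∎

Part 3 contradicts [1, Theorem 3]. The argument given there excludes $\boldsymbol\lambda^*=\boldsymbol\lambda^c$ as an equality of vectors, but it needs to exclude equality in each coordinate. By part 1, the statement of [1] does hold under (S) whenever $\hat{\mathbf c}=\mathbf c^c$. This includes $N=2$ and the case of equal critical prices.

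## IV. OPTIMALITY AND SUB-OPTIMALITY FOR ARBITRARY CAPACITIES

We now drop (S) and the assumption $u_i=c_i$. The capacities and rate bounds are rational numbers with total binary length $b\ge N$, so they lie in $[2^{-b},2^b]$.

Sections IV-A to IV-C use the following assumption.

**(C)** The stations form $K$ classes. Stations in one class have the same utility and rate bounds, but arbitrary capacities. The number $K$ and the class utilities are fixed. Each utility is continuously differentiable on $(0,\infty)$ with positive derivative, and is either $\ln(1+x)$ or semialgebraic.

Here *semialgebraic* means that the graph is defined by a Boolean combination of polynomial inequalities with rational coefficients. This covers (2) and (3) with rational parameters, as well as utilities with several inflection points. A class without an upper bound is encoded by $u=\max_jc_j$.

### A. Structure of an Optimal Solution

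We order each class by non-decreasing capacity. A station is *interior* if $\ell_i<x_i<u_i$.

**Lemma 4:** If (1) is feasible, there are an optimal $\mathbf x$ and numbers $\pi,\mu>0$ with $\Phi(\pi,\mathbf x)\le1$ such that:

1. the rates are non-decreasing within each class;
2. every interior station satisfies $U_i'(x_i)(x_i+\pi c_i)=\mu$;
3. at most one interior station has both the utility $\ln(1+x)$ and $\pi c_i=1$.

*Proof:* Take an optimal $\mathbf x$ with as few interior stations as possible, and take $\pi$ from Lemma 1. If $c_i\le c_j$ and $x_i>x_j$ within a class, then

$$(\pi c_i+x_j)(\pi c_j+x_i)-(\pi c_i+x_i)(\pi c_j+x_j)=\pi(c_i-c_j)(x_i-x_j)\le0.$$

Exchanging the two rates does not increase $\Phi$. It changes neither the objective nor the number of interior stations. Sorting therefore gives 1).

For interior stations $i$ and $j$, multiply $x_i+\pi c_i$ by $e^t$ and $x_j+\pi c_j$ by $e^{-t}$. This preserves $\Phi$, so the objective has zero derivative at $t=0$. This gives 2).

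If two stations are as in 3), the same move also preserves the objective. We can continue it until one of them reaches a bound, contrary to the choice of $\mathbf x$. ∎

This reduces the $N$ rates to three real parameters $\omega=(\pi,\mu,z)$, with $\pi,\mu>0$, and polynomially many discrete choices.

**Lemma 5:** We can list in polynomial time at most $(N+1)^{O(1)}$ *patterns* $\mathbf f=(f_1,\dots,f_N)$ with the following properties.

1. Each $f_i$ is a partial function of $\omega$ with values in $[\ell_i,u_i]$. Its graph is described by a bounded number of polynomials of bounded degree and coefficient length $O(b)$.
2. If (1) is feasible, then for some pattern and some $\omega$, the vector $\mathbf f(\omega)$ is optimal and $\Phi(\pi,\mathbf f(\omega))\le1$.

*Proof:* Consider first a semialgebraic utility $U$. Condition 2) of Lemma 4 reads

$$S_\mu(x):=\frac{\mu}{U'(x)}-x=\pi c_i. \tag{8}$$

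The function $S_\mu$ is continuous and semialgebraic. It is not constant on any interval, since otherwise $U$ would equal $\mu\ln(x+s)$ plus a constant there.

By the monotonicity and uniform finiteness theorems [10, Ch. 3], $S_\mu$ fails to be locally strictly monotone at fewer than $J$ points, with $J$ independent of $\mu$. We use one $J$ for all classes. These points divide $(0,\infty)$ into at most $J$ intervals, on each of which $S_\mu$ is strictly monotone. Assign each dividing point to the interval on its right.

Let $f_{i,j}(\omega)$ be the solution of (8) in the $j$th interval, whenever that solution exists and lies in $[\ell_i,u_i]$. Its graph is given by a fixed first-order formula with parameters $c_i,\ell_i,u_i$. Quantifier elimination gives property 1).

For $U(x)=\ln(1+x)$, use the single function

$$f_{i,1}(\omega)=\begin{cases}(\pi c_i-\mu)/(\mu-1),&\mu\ne1,\\ z,&\mu=1,\end{cases}$$

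restricted in the same way. If $\mu=1$, every interior station with this utility has $\pi c_i=1$. Lemma 4 allows only one such station, and $z$ represents its rate.

Finally, set $f_{i,0}=\ell_i$ and $f_{i,J+1}=u_i$. The solution in Lemma 4 has the form $x_i=f_{i,j_i}(\omega)$, with labels $j_i$ that are non-decreasing within each class. There are at most $(N+1)^{K(J+1)}$ such labelings. ∎

### B. Rational Approximation of the Rates

Within a pattern, the objective is essentially a sum of $N$ algebraic functions of three variables. Approximation schemes for such sums go back to Vigneron [11]. To obtain $L$ bits of accuracy, we use Jeřábek's method of locating roots from critical points [12, Theorem 4.1]. The next lemma is his construction with Newton steps in place of power series. We include a proof because we need the output as formulas in the coefficients.

**Lemma 6:** Fix $D\ge1$. Given an integer $L\ge1$, we can compute in time polynomial in $L$ a list of rational functions in $D$ variables, with Gaussian rational coefficients, that has the following property. For every monic polynomial $P$ of degree $D$ and every root $r$ with $|r|\le2^L$, some member of the list is defined at the coefficients of $P$ and takes a value within $2^{-L}$ of $r$.

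*Proof:* We use induction on $D$. The case $D=1$ is immediate. For $D\ge2$, let $\rho$ be the distance from $r$ to the nearest other root, with $\rho=0$ if $r$ is multiple.

*Newton steps.* Suppose $\rho>0$, and let $e=w-r$ satisfy $|e|\le\min\{\rho/(8D),2^L\}$. The sum $\sigma=\sum_{r'\ne r}1/(w-r')$ over the other roots satisfies $|\sigma|\le D/\rho$. A Newton step from $w$ is therefore defined, and its error is

$$\Big|\frac{e^2\sigma}{1+e\sigma}\Big|\le\frac{2D|e|^2}{\rho}.$$

The quantity $2D|e|/\rho$ is at most $1/4$ initially, and each step replaces it by at most its square. Hence $n=\lceil\log_2(2L+1)\rceil$ steps give error at most $2^{-L}$.

*Starting points.* If $\rho\ge8D2^L$, start at $0$. Assume now that $\rho<8D2^L$.

There is a root $\zeta$ of $P'$ with $|\zeta-r|\le2D\rho$. This is clear when $\rho=0$. Otherwise, if there were no such root, factoring $P'$ would give

$$|P'(w)/P'(r)-1|\le(1+1/(2D))^{D-1}-1<1$$

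on the segment from $r$ to the nearest other root. The integral of $P'$ along that segment could then not vanish, a contradiction.

Put $L'=L+\lceil\log_2(17D^2)\rceil$, so that $|\zeta|\le2^{L'}$. The list for $P'/D$ at precision $L'$ contains a value $Z$ within $2^{-L'}$ of $\zeta$. If $\rho\le2^{-L'}$, then $|Z-r|\le2^{-L}$.

Otherwise $|Z-r|\le(2D+1)\rho$. Let $h$ be the power of two with $\rho/(16D)<h\le\rho/(8D)$. Some Gaussian integer $m$ with $|m|\le16D(2D+1)+1$ satisfies $|Z+mh-r|\le h$. Thus $Z+mh$ is a valid starting point. There are $O(L)$ possible pairs $(m,h)$.

*Size.* We list all the functions $Z$, together with the $n$th Newton iterates of $0$ and of all the functions $Z+mh$. Each step increases degrees and coefficient lengths by at most a constant factor. Since $n=O(\log L)$ and the number of variables is fixed, the list has polynomial size and can be computed in polynomial time. ∎

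Now let $f$ be a partial function of $\omega$, described as in Lemma 5, with $|f|\le2^{O(b)}$. At each $\omega$ in its domain, $f(\omega)$ is a root of a defining polynomial that is nonconstant in the last variable. Otherwise the formula for the graph would hold on an interval around $f(\omega)$.

For every defining polynomial and every possible degree, divide by the leading coefficient, substitute into Lemma 6, and take real parts. We obtain the following.

**(R)** In time polynomial in $b$ and $\log(1/\eta)$, we can list real rational functions of $\omega$ such that, at every point of the domain of $f$, one of them is defined and within $\eta$ of $f$.

We also need a rational function $\Lambda$ that is within $\eta$ of $\ln(1+x)$ on $[0,2^b]$. Write

$$\ln(1+x)=b\ln2+\ln\Big(1+\frac{x}{2^b}\Big)-\sum_{j=0}^{b-1}\ln\frac{x+2^{j+1}}{x+2^j}.$$

Every logarithm on the right has its argument $w$ in $[1,2]$. Truncating the series $\ln w=\sum_{n\ge1}(1-1/w)^n/n$ after $O(\log(b/\eta))$ terms gives $\Lambda$.

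### C. Optimal Solution

We use the following standard facts [13, Chs. 11, 13, 14]. When the total number of variables is fixed, one can eliminate quantifiers, list the realizable sign vectors of a family of polynomials, and find an algebraic point in a nonempty semialgebraic set. The time is polynomial in the formula size, the degrees, and the coefficient lengths.

Semialgebraic functions grow at most polynomially at $0$ and $\infty$. Hence some integer $M=2^{O(b)}$ bounds all $|U_i|$ and $U_i'$ on $[2^{-b},2^b]$. Set $\eta=2^{-L}/(7NM)$.

For a given pattern, call a pair $(R,Q)$ of rational functions *good for station $i$ at $\omega$* if $f_i,R,Q$ are defined there and

$$\max\{\ell_i,f_i-\eta\}\le R\le f_i,\qquad |Q-U_i(R)|\le2M\eta. \tag{9}$$

We can list polynomially many pairs so that one is good at every point of the domain of $f_i$:

- For $R$, apply (R) to $f_i$ with accuracy $\eta/2$, subtract $\eta/2$ from each function, and add the constant $\ell_i$ to the list.
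- If $U_i$ is semialgebraic, obtain the candidates for $Q$ by applying (R) to $U_i\circ f_i$.
- If $U_i=\ln(1+x)$, take $Q=\Lambda(R)$. The second condition in (9) then follows from the first and need not be tested.

The set on which a listed pair is good thus has a first-order description of polynomial size in a fixed number of variables.

---

**Algorithm 1:** Centralized algorithm for problem (1) under (C).

1. For each pattern of Lemma 5, construct the pairs $(R,Q)$ for every station. Describe without quantifiers the sets on which they are good.
2. List the realizable sign vectors of all polynomials in these descriptions. Each sign vector defines a *cell* on which every pair is either always good or never good.
3. For each cell on which every station has a good pair, select such pairs $(R_i,Q_i)$.
4. Maximize $\sum_iQ_i(\omega)$ over the cell, subject to $\Phi(\pi,\mathbf R(\omega))\le1$. Use bisection on the value to find a point within $NM\eta$ of the supremum, if the set is nonempty.
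5. If no point was found for any pattern, report infeasibility. Otherwise take the best point, and round each $R_i(\omega)$ down by at most $\eta$ to a rational $x_i\ge\ell_i$.
6. Return $\mathbf x$ and the algebraic number $\pi$, which determine $\mathbf p$ by (4).

---

**Theorem 2:** Assume (C). For every capacity vector and every integer $L\ge1$, Algorithm 1 either correctly reports infeasibility or returns a feasible solution of (1) with

$$\sum_iU_i(x_i)\ge\mathrm{OPT}-2^{-L}.$$

Its running time is polynomial in $b$ and $L$. The polynomial depends only on $K$ and the class utilities.

*Proof:* There are polynomially many patterns and cells. After denominators are cleared, each test in step 4 involves three variables and polynomials of polynomial degree and coefficient length. The objective is $O(NM)$ in absolute value, so $O(L+b)$ bisection steps suffice. This proves the time bound.

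Every point found gives feasible rates, by (9) and Lemma 1. Rounding down preserves feasibility.

Suppose (1) is feasible, and take the pattern and parameter $\omega^*$ from Lemma 5. The cell containing $\omega^*$ has a good pair for every station. Since $\mathbf R(\omega^*)\preceq\mathbf f(\omega^*)$, the point $\omega^*$ satisfies the constraint in step 4. By (9),

$$\sum_iQ_i(\omega^*)\ge\mathrm{OPT}-3NM\eta.$$

Bisection loses at most $NM\eta$. Passing from $Q_i$ back to $U_i(R_i)$ loses at most $2NM\eta$ in total, and rounding loses at most $NM\eta$. The total loss is at most $7NM\eta=2^{-L}$. ∎

### D. Sub-optimal Solution: A Guaranteed Ratio

We now allow each station its own utility and rate bounds. We may assume $u_i\le c_i$. In place of (C), we assume bounded elasticity.

**(E)** Each $U_i$ is nonnegative and non-decreasing. For a known integer $A\ge1$, it satisfies $U_i(tx)\ge t^AU_i(x)$ whenever $\ell_i\le tx\le x\le u_i$.

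This holds for (2) with $A=1$, and for (3) with $A=\lceil a\rceil$. Let $\Gamma=O(b)$ be a positive integer bounding every $\ln(u_i/\ell_i)$.

For fixed $\pi$, problem (1) is a knapsack problem. The difficulty is that the minimum rates may leave almost no freedom in $\pi$. We handle this by placing the grid inside the interval they allow.

**Theorem 3:** Assume (E), and let $\epsilon\in(0,1)$ be rational. For every capacity vector, we can either detect infeasibility or find a feasible solution of (1) with utility at least $(1-\epsilon)\mathrm{OPT}$. After polynomial-time preprocessing, this takes $O(NA\Gamma/\epsilon)$ utility evaluations and $O(N^3A^2\Gamma^2/\epsilon^3)$ arithmetic operations on numbers of polynomial length.

*Proof:* The function

$$\ln\Phi(e^\tau,e^{\boldsymbol\xi})=\tau+\sum_i\ln\big(1+e^{\xi_i-\tau}/c_i\big) \tag{10}$$

is jointly convex, and tends to infinity as $\tau\to\pm\infty$. Hence $I=\{\tau:\Phi(e^\tau,\boldsymbol\ell)\le1\}$ is empty or a compact interval. The exponentials of its endpoints are roots of $\prod_i(\pi+\ell_i/c_i)-\pi^{N-1}$, and can be isolated in polynomial time.

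If $I$ is empty, (1) is infeasible. If $I$ is a single point, then $\min_\pi\Phi(\pi,\boldsymbol\ell)=1$, so $\boldsymbol\ell$ is the only feasible rate vector.

Otherwise put $\gamma=\epsilon/(3A\Gamma)$. Choose $O(1/\gamma)$ rational values of $\pi$ whose logarithms lie in $I$ and meet every subinterval of length $\gamma|I|$. Root separation bounds allow these values to have polynomial length. Restrict each rate to the values $\ell_i(1+\epsilon/(3A))^j\le u_i$, $j\ge0$. There are $O(A\Gamma/\epsilon)$ such values.

*The grids contain a good solution.* Let $\mathbf x^*$ be feasible, with $\Phi(e^{\tau^*},\mathbf x^*)\le1$. Then $\tau^*\in I$. Define

$$x_i'=(x_i^*)^{1-\gamma}\ell_i^\gamma.$$

By convexity of (10), $\Phi(e^\tau,\mathbf x')\le1$ for every $\tau\in(1-\gamma)\tau^*+\gamma I$. This is a subinterval of $I$ of length $\gamma|I|$, so it contains a grid point.

Rounding $\mathbf x'$ down to the rate grid preserves feasibility and leaves every rate at least $e^{-2\epsilon/(3A)}x_i^*$. By (E), a fraction at least $e^{-2\epsilon/3}$ of the utility remains.

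*Searching the grids.* We use the standard profit-scaling method for knapsack problems [14]. For each grid value $\pi$, discard any rate that violates $\Phi\le1$ even when all other stations use their minimum rates. Let $P$ be the largest utility of a remaining rate. The best grid solution for this $\pi$ has value at least $P$. If $P=0$, use $\boldsymbol\ell$.

Otherwise, round utilities down to multiples of $\epsilon P/(3N)$. For each initial segment of the stations and each of the $O(N^2/\epsilon)$ rounded totals, compute by dynamic programming the least product of the factors $1+x_i/(\pi c_i)$. Among complete assignments with product at most $1/\pi$, choose one with the largest rounded total. This loses at most $\epsilon P/3$ and takes $O(N^3A\Gamma/\epsilon^2)$ operations.

The best solution over all grid values of $\pi$ has utility at least

$$(1-\epsilon/3)e^{-2\epsilon/3}\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}. \qquad ∎$$

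It suffices to know the utility values to relative accuracy $O(\epsilon)$, after reducing $\epsilon$ by a constant factor.

## V. PERFORMANCE LIMITS

The bound on the number of classes in Theorem 2 cannot be dropped. Our reduction adapts the classical subset-sum reduction for quadratic programming [15] to the Aloha constraint.

**Theorem 4:** Problem (1) is NP-hard even if every station has the utility $x^2/(1+x^2)$, with individual capacities and rate bounds. Unless P = NP, no algorithm solves all such instances to within $2^{-L}$ in time polynomial in $b$ and $L$.

*Proof:* Take a subset-sum instance with integers $w_1,\dots,w_n\ge2$ and target $W$, where $0<W\le B=\sum_iw_i$. Define

$$H=\sum_i\frac{w_i(w_i-1)}2,\quad\gamma=\frac1{8B},\quad q=\frac{\gamma}{2(H+W)},\quad\beta=\frac{q^2(1-q)}{H+W},\quad\eta=\frac{\gamma}{4B^2}.$$

Station $0$ has capacity $1$, and both of its rate bounds equal $(1-q)^2$. Station $i\ge1$ has capacity $2\eta/(\beta w_i)$ and rate

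$$x_i=\eta(w_i-1+2t_i),\qquad0\le t_i\le1.$$

Then $Y=\sum_{i\ge1}x_i/c_i=\beta(H+\sum_iw_it_i)$.

*Feasibility.* If $\sum_iw_it_i\le W$, then $Y\le q^2(1-q)$. The choice $p_0=1-q$ and $p_i=qx_i/(c_iY)$ achieves all the rates, because $\prod_{i\ge1}(1-p_i)\ge1-q$.

Conversely, suppose the rates are achievable, and let $s=\prod_{i\ge1}(1-p_i)$. Then $(1-q)^2\le p_0s$ and $Y\le(1-p_0)(1-s)$. The Cauchy-Schwarz inequality gives $1-q+\sqrt Y\le1$. Hence $Y\le q^2$, which implies

$$\sum_iw_it_i\le W+\gamma. \tag{11}$$

*Objective.* Define

$$G(\mathbf t)=\sum_iw_it_i-\sum_it_i(1-t_i),\qquad V=U((1-q)^2)+\eta^2\sum_i(w_i-1)^2.$$

We have $0\le x^2-U(x)\le x^4$ and $\sum_{i\ge1}x_i^4\le\eta^4(2B)^4\le\eta^2\gamma$. Expanding the squares shows that the aggregate utility lies between $V+4\eta^2G-\eta^2\gamma$ and $V+4\eta^2G$.

If some subset sums to $W$, its indicator vector is feasible and has $G=W$.

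Conversely, suppose a feasible $\mathbf t$ has $G>W-\gamma$. By (11),

$$\Big|\sum_iw_it_i-W\Big|\le\gamma,\qquad\sum_it_i(1-t_i)<2\gamma.$$

Rounding each $t_i$ to the nearest integer changes $\sum_iw_it_i$ by less than $4\gamma B=1/2$. The resulting integer is within $5/8$ of $W$, so it equals $W$.

Thus $\mathrm{OPT}\ge V+4\eta^2W-\eta^2\gamma$ for a positive instance, and $\mathrm{OPT}\le V+4\eta^2W-4\eta^2\gamma$ for a negative instance. All data have polynomial length, and $L=O(\log B)$ bits distinguish the two cases. ∎

## VI. CONCLUSIONS

Under (S), the dual method is globally optimal above the threshold (6), and no smaller threshold based on the same data suffices. No capacity condition is needed for efficient global optimization. With a fixed number of classes satisfying (C), the optimum can be computed to any number of bits in polynomial time. With individual utilities satisfying (E), the problem is NP-hard but has a fully polynomial approximation scheme. Both algorithms are centralized, and the exponent in Theorem 2 is large. Distributed and practical versions remain open.
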